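# On the Switching Structure of Age-Optimal Adaptive NOMA/OMA: A Short Proof Under an Outage Condition and a Counterexample Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the two-client downlink in which a base station chooses between non-orthogonal and orthogonal multiple access (NOMA/OMA) to minimize the Age of Information. Wang et al. state that the optimal power of the far client is always nondecreasing in its own age and nonincreasing in the other age. We show that this is false in general: for some parameters of their model, no optimal stationary deterministic policy has the first property. The counterexample is asymptotic and uses extreme parameters. We also give a short proof of both properties under an explicit condition on the outage probabilities. The condition allows arbitrary positive weights. It holds when every served client has outage probability at most $1/5$, and it holds in the setting that Wang et al. use to illustrate their theorem.

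## I. Introduction

The Age of Information (AoI) of a client is the age of the freshest update it holds. A base station (BS) with two clients can serve one of them by OMA, or serve both less reliably by NOMA. Wang, Chen, Zhao, Li, Popovski and Vucetic [1] model this choice as a Markov decision process (MDP). Their main structural result, [1, Theorem 2], says that the optimal policy is of *switching type*, that is, monotone in each age.

The argument in [1] orders the states by one age and applies a monotonicity theorem for totally ordered state spaces [3, Theorem 8.11.3]. This treats the successor states $(1,y+1)$ and $(x+1,y+1)$ as one. However, their values differ, and the action moves probability between them. We find that the omitted term can reverse the order of the optimal actions. We therefore give no proof of the theorem at its stated strength. We disprove it and prove a corrected version.

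### A. Contributions

- We prove the switching structure under the outage condition of Theorem 2. The proof uses concavity of the value function and one contraction inequality. We also give a short proof of the optimality equation on which it rests.
- We show that monotonicity in the far client's age can fail without that condition (Theorem 3). This proof is considerably longer, and it establishes existence rather than a numerical instance. We do not settle whether monotonicity in the near client's age always holds.

### B. Related Work

To our knowledge, the only earlier argument for the general statement is that of [1] and its conference version [2]. Chen et al. [4] observe, about a different paper, that [3, Theorem 8.11.3] does not cover multidimensional states. They prove a threshold structure for two sensors sharing one channel, with discounting and without simultaneous transmission. Pezzutto et al. [5] obtain structural results for a one-step-ahead policy with multi-packet reception. Zanni et al. [6] prove a switching structure for a different two-age model.

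Several of our tools are classical: the vanishing-discount method [7], concavity of an infimum of affine policy costs [8], and single crossing [9]. The auxiliary problem in Appendix C resembles dynamic lot sizing [10], and Lemma 3 is a discrete stochastic analogue of the Hopf–Lax formula [11].

### C. Organization

Section II recalls the model, and Section III states the results. Section IV checks the condition on an example, and Section V concludes. The proofs are in the appendices.

## II. System Model

Let $x,y\ge1$ be the ages of the near client 1 and the far client 2. Under action $a$, the BS gives the fraction $a/L$ of its power to client 2. With target rate $R$, the action set is
$$\mathcal A=\{0\}\cup\{\max(\lceil L/2\rceil+1,\lceil(1-2^{-R})L\rceil),\dots,L\}.$$
The clients decode independently, with probabilities $p_a$ and $q_a$. An age returns to $1$ after a success and otherwise grows by $1$.

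The OMA actions have $(p_0,q_0)=(P,0)$ and $(p_L,q_L)=(0,Q)$, where
$$P=e^{-(2^R-1)d_1^\tau/\rho},\qquad Q=e^{-(2^R-1)d_2^\tau/\rho}.$$
Here $d_1<d_2$ are the distances, $\tau$ is the path loss exponent and $\rho$ is the transmission SNR. Every pair $0<Q<P<1$ can occur. For NOMA, the outage formulas of [1] read
$$p_a=P^{1/\min(\alpha_1,\gamma)},\qquad q_a=Q^{1/\gamma},\qquad \alpha_1=1-a/L,\quad\gamma=1-2^R\alpha_1,\tag{1}$$
with $p_a=q_a=0$ if $\gamma=0$. We write $u_a=1-p_a$, $v_a=1-q_a$ and $f_a=u_av_a$.

The BS minimizes the upper limit of the expected time average of $w_1x+w_2y$, where $w_1,w_2>0$. Rescaling the weights has no effect, so we do not normalize their sum.

## III. Optimal Policy for the Two-Client System

### A. MDP Formulation

For a function $h$ with $h(1,1)=0$, put
$$B(y)=h(1,y),\quad C(x)=h(x,1),\quad N(x,y)=h(x,y)-B(y),\quad\beta(y)=B(y+1)-B(y).$$
The expected next value of $h$ under action $a$ is
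$$W_a(x,y)=v_aB(y+1)+f_aN(x+1,y+1)+(u_a-f_a)C(x+1).\tag{2}$$
The optimality equation is
$$J+h(x,y)=w_1x+w_2y+\min_aW_a(x,y).\tag{3}$$
We call a solution *regular* if $h(1,1)=0$, $h=O(x+y)$, $h$ is concave in each variable, and its increments are at least $w_1/P$ in $x$ and at least $w_2/Q$ in $y$.

**Theorem 1.** *Equation (3) has a regular solution. For any regular solution, $J$ is the optimal average cost, and every stationary policy $\pi^*$ attaining the minimum in (3) is optimal.*

*Proof.* See Appendix A.

This is [1, Theorem 1], with "bounded" read in the weighted norm used in its proof. A literally bounded $h$ cannot satisfy (3).

### B. Action Elimination

Since $h$ is strictly increasing, $W_a$ is strictly decreasing in each of $p_a$ and $q_a$. Hence an action whose success probabilities are dominated by those of another never attains the minimum. Let $\mathcal A^*$ be the set of undominated actions. It contains $0$ and $L$. Along it, $p_a$ strictly decreases and $q_a$ strictly increases.

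### C. Structural Results on Optimal Policy

**Theorem 2.** *Suppose that $f^*=\max_{a\in\mathcal A^*}f_a<1/2$. Put $\kappa_1=2P/(1-2f^*)$ and $\kappa_2=2Q/(1-2f^*)$, and let $\pi^*$ be as in Theorem 1.*

- *If $p_a+(1+\kappa_2)f_a$ is strictly decreasing on $\mathcal A^*$, then $\pi^*(x,y)$ is nondecreasing in $y$.*
- *If $q_a+(1+\kappa_1)f_a$ is strictly increasing on $\mathcal A^*$, then $\pi^*(x,y)$ is nonincreasing in $x$.*

*Proof.* See Appendix B.

**Corollary 1.** *Both conclusions hold if each action in $\mathcal A^*$ has outage probability at most $1/5$ at each client it serves. In particular, they hold for all large $\rho$ when the other parameters are fixed.*

*Proof.* Here $f^*\le1/5$, so $1+\kappa_i<5$. For $a<a'$ we have
$$f_{a'}-f_a=v_{a'}(p_a-p_{a'})-u_a(q_{a'}-q_a),$$
and $v_{a'},u_a\le1/5$. Both conditions follow. ∎

The statement in [1] asserts both conclusions with no hypothesis. The next result refutes it.

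**Theorem 3.** *There are parameters of the model in Section II, and integers $n$ and $y_-<y_+$, such that every optimal stationary deterministic policy satisfies*
$$\pi(n,y_-)=L,\qquad\pi(n,y_+)=L-1.$$
*For these parameters, $\mathcal A$ equals the reduced action set used in [1, Theorem 2].*

*Proof.* See Appendix C.

## IV. Numerical Example and Discussions

The policy plot in [1] uses $\rho=18$ dB, $d_1=2$, $d_2=4$, $\tau=2$, $R=1$ and $L=10$. Action $6$ is dominated by action $7$, and $\kappa_2\approx2.81$. Formula (1) gives the following values.

| $a$ | 0 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| $p_a$ | 0.939 | 0.810 | 0.728 | 0.530 | 0 |
| $q_a$ | 0 | 0.530 | 0.655 | 0.728 | 0.776 |
| $f_a$ | 0.061 | 0.089 | 0.094 | 0.128 | 0.224 |
| $p_a+(1+\kappa_2)f_a$ | 1.17 | 1.15 | 1.09 | 1.02 | 0.85 |

The last row decreases, while $q_a$ and $f_a$ increase. Theorem 2 therefore gives the switching structure for all positive weights.

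Informally, Theorem 3 arises as follows. Client 2 is rarely reached, so serving client 1 has a price that grows with $y$. The BS can *try* to update client 1 by NOMA, or *force* an update by OMA at a slightly higher price per success. For suitably tuned weights, the number of future updates is insensitive to small changes in $y$. The main effect of increasing $y$ is then to make the forced fallback more expensive, so the BS starts trying earlier.

## V. Conclusions

The switching structure has a short proof under the outage condition of Theorem 2, which covers the high-SNR regime. Some restriction is necessary, since monotonicity in the far client's age fails for certain extreme parameters. We do not claim that our condition is sharp.

## Appendix A: Proof of Theorem 1

Let $V_\alpha$ be the optimal cost with discount factor $\alpha\in[1/2,1)$, and let $h_\alpha=V_\alpha-V_\alpha(1,1)$. Fix a rule that maps past decoding outcomes to actions. Its cost is affine in the initial ages, with coefficients at least $w_1/(1-\alpha(1-P))$ and $w_2/(1-\alpha(1-Q))$. The infimum $V_\alpha$ is therefore jointly concave, and its increments obey the same lower bounds.

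Alternating the two OMA actions keeps the expected ages bounded, so $(1-\alpha)V_\alpha(1,1)$ is bounded. The discounted optimality equation at $(1,1)$ gives
$$(1-\alpha)V_\alpha(1,1)\ge\alpha\,(\min_af_a)\,h_\alpha(2,2).$$
By monotonicity and concavity, $0\le h_\alpha(x,y)\le(\max(x,y)-1)h_\alpha(2,2)=O(x+y)$, uniformly in $\alpha$. A pointwise subsequential limit as $\alpha\uparrow1$ is thus a regular solution of (3).

Summing (3) along $\pi^*$ and using $h\ge0$ shows that its average cost is at most $J$. For an arbitrary policy, the expected cost of $T$ slots is at least $TJ-\mathbb Eh(x_T,y_T)$. If its average cost is finite, then $\liminf_T\mathbb Eh(x_T,y_T)/T=0$, because $h=O(x+y)$. Its average cost is therefore at least $J$. ∎

## Appendix B: Proof of Theorem 2

Write $\kappa=\kappa_2$.

**Lemma 1.** *If $f^*<1/2$, then $r(x,y)=[N(x,y)+\kappa C(x)]/B(y)$ is nonincreasing in $y\ge2$ for each $x\ge2$.*

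*Proof.* Fix $y$, and put $r_x=r(x,y)$ and $e_x=[N(x,y+1)-N(x,y)]/\beta(y)$. Since $r(x,y+1)$ is a weighted average of $r_x$ and $e_x$, it suffices to show that $e_x\le r_x$.

Let $a$ be optimal at $(x,y)$. Use it at $(x,y+1)$ as well. Concavity in $y$ and $w_2\le Q\beta(y)$ give
$$e_x\le Q-q_a+f_ae_{x+1}.$$
Put $t=(e_{x+1}-r_{x+1})^+$. From $W_a\le W_L$ we obtain
$$Q-q_a\le\frac{(f^*-f_a)N(x+1,y+1)+QC(x+1)}{B(y+1)}\le(f^*-f_a)(r_{x+1}+t)+\frac Q\kappa r_{x+1}.$$
Now $f^*+Q/\kappa=1/2$. Also $r_{x+1}\le2r_x$, since $r_x$ is concave and $r_1=0$. Combining these facts gives
$$(e_x-r_x)^+\le f^*(e_{x+1}-r_{x+1})^+.$$
Iterating and using $e_x=O(x)$ proves the lemma. ∎

Take $a<a'$ in $\mathcal A^*$, and put $\Delta p=p_a-p_{a'}>0$, $\Delta q=q_{a'}-q_a>0$ and $\Delta f=f_{a'}-f_a\ge-\Delta q$. By (2),
$$W_{a'}-W_a=\Delta f\,h(x+1,y+1)-(\Delta q+\Delta f)B(y+1)+(\Delta p-\Delta f)C(x+1).$$
If $\Delta f\le0$, this is strictly decreasing in $y$. If $\Delta f>0$, then
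$$\frac{W_{a'}-W_a}{B(y+1)}=-\Delta q+\Delta f\,r(x+1,y+1)+\big(\Delta p-(1+\kappa)\Delta f\big)\frac{C(x+1)}{B(y+1)}$$
is strictly decreasing in $y$, by Lemma 1 and the hypothesis.

In either case, once $a'$ is at least as good as $a$, it is strictly better at every larger $y$. This proves the first assertion. The argument did not use $P>Q$, so exchanging the clients proves the second. ∎

## Appendix C: Proof of Theorem 3

### 1) Parameters and reduction to three actions

Put $p=4/9$, $u=5/9$ and $t_k=k^2/2+7k/4$. We choose a large constant $A$, then a large integer $n$, and finally a large integer $L$. For $\varepsilon$ with $1/8\le\varepsilon t_n\le A$, set
$$Q=\Big(1-\frac p{1+\varepsilon}\Big)^{n-1},\quad P=p^{1/L},\quad2^R=\frac Ln-1,\quad w_1=1,\quad w_2=1+\varepsilon-\sqrt{\pi Q/2}.$$
Then $\mathcal A=\{0,L-n,\dots,L\}$. This is the reduced set of [1], because $2^RL/(2^R+1)=L-n$. Note that $Q$ is exponentially small in $n$.

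By (1), $p_{L-j}=p^{1/j}$. As $L\to\infty$, we have $P\to1$ and $q_{L-j}/Q\to Q^{j/(n-j)}$, read as $0$ for $j=n$. Until part 7 we study an arbitrary regular solution of this limiting model. The letters $c$ and $b$ denote small and large positive constants. In parts 1–4 no constant depends on $A$.

Define
$$\lambda(y)=QB(y+1),\qquad\mu(y)=J+B(y)-(1-Q)B(y+1)-w_2y,$$
and $D(x,y)=N(x+1,y+1)-C(x+1)$. Equation (3) becomes
$$N(x,y)=x-\mu(y)+\min_a\big\{(1-q_a/Q)\lambda(y)+u_a[N(x+1,y+1)-q_aD(x,y)]\big\}.\tag{4}$$
The expression in braces is nonnegative, so taking $x=1$ gives $\mu\ge1$. Regularity and action $0$ then give $x-1\le N(x,y)\le x-1+\lambda(y)$. Hence
$$-\lambda(1)\le D(x,y)\le\lambda(y+1).$$

For $j\ge2$ we have $u^j\le\frac{25}{27}(1-p^{1/j})$. This is an equality for $j=2$, and for $j\ge3$ it follows from $1-p^{1/j}\ge u/j$. Thus, for large $n$, the action $a=L-j$ satisfies
$$q_a/Q\le(1-p/(1+\varepsilon))^j\le\tfrac{26}{27}u_a.$$
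Its entry in (4) exceeds the $(p_a,u_a)$-weighted average of the entries of $0$ and $L$ by at least $u_a\lambda(y)(1/27-Q)>0$. Only three actions remain: **wait** ($a=L$), **try** ($a=L-1$) and **force** ($a=0$).

Put
$$\ell=\frac\lambda{1+\varepsilon},\qquad\nu(y)=\mu(y)-\ell(y)+\ell(y-1),\qquad G(x,y)=N(x+1,y+1)-\ell(y).$$
Then $G(0,d)=-\ell(d)$, and
$$G(x-1,y-1)=x-\nu(y)+\min\{G-QD,\;uG-uq_{L-1}D,\;\varepsilon\ell(y)\}.\tag{5}$$
On the right, $G$ and $D$ are evaluated at $(x,y)$, and the entries correspond to wait, try and force.

A *plan* for $d$ assigns an action to each state $(x,d+x)$, $x\ge1$. We run it until client 1 succeeds, which has probability $0$, $p$ or $1$ at each step. Let $g$ be the age at which this happens, and let $I$ indicate that the update was forced. The plan with *threshold* $k$ waits before age $k$ and tries from then on. It has $g=k+\xi$, where $\xi$ is geometric with mean $u/p=5/4$.

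### 2) Preliminary estimates

**Lemma 2.** *The function $\nu$ is nondecreasing, and $\nu(y)=\sqrt{2y}+O(1+Qy)$. For $y\le c/Q$,*
$$\ell(y)-\ell(y-1)=1+O(Q\sqrt y),\qquad\nu(y+1)-\nu(y)\ge\sqrt Q.$$

*Proof.* We have $\mu(y+1)-\mu(y)=\beta(y)-(1-Q)\beta(y+1)-w_2$. Regularity gives
$$\nu(y+1)-\nu(y)\ge\mu(y+1)-\mu(y)\ge Q\beta(y+1)-w_2\ge0.\tag{6}$$
Solving the recursion for $\beta$, with $T\ge1$ geometric of mean $1/Q$, gives
$$Q\beta(y)=w_2+Q\,\mathbb E[\mu(y+T)-\mu(y)].\tag{7}$$
Iterating (5) with threshold $k=\lceil\sqrt{2d}\rceil$ yields
$$\nu(d+1)\le\ell(d)/k+k/2+O(1)+Q\lambda(1).$$
Since $\ell(d)\le\lambda(1)d$, it follows that $\mu(y)=O((1+\lambda(1))\sqrt y)$. Then (7) gives $\lambda(1)=Q\beta(1)=w_2+O(\sqrt Q)$. Hence $\ell(y)=y(1+O(\sqrt Q))$, and $\nu(y)\le\sqrt{2y}+O(1+\sqrt{Qy})$.

For the lower bound, put $z_i=i-\nu(d+i)-Q\lambda(d+i+1)$ and iterate (5) with the minimizing actions. If $X>x$ and $z_i\ge0$ for all $i>X$, we get
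$$G(x,d+x)\ge\sum_{i=x+1}^X\sigma_iz_i,\tag{8}$$
where $1=\sigma_{x+1}\ge\sigma_{x+2}\ge\dots\ge0$ are survival probabilities. The remainder can be dropped because the later $z_i$ have quadratically growing sums, whereas $G\ge-\ell$ is bounded below linearly.

For large $d$ with $Qd\le c\sqrt d$, take $x=0$ and $X=3k$. This gives $\ell(d)\le\frac12(\nu(d+3k)+O(Qd))^2$, and the lower bound on $\nu$ follows. In the remaining range it follows from $\nu\ge-O(1)$.

Finally, insert $\mu(y)=\sqrt{2y}+O(1+Qy)$ and $\mathbb E\sqrt{2T}=\sqrt{\pi/(2Q)}+O(1)$ into (7). For $y\le1/Q$ we obtain
$$Q\beta(y)=w_2+\sqrt{\pi Q/2}+O(Q\sqrt y).$$
The choice of $w_2$, together with (6), proves the last two claims. ∎

Let $d\le c/Q$ be large. Trying at all ages after $x$ gives
$$G(x,d+x)\le\sum_{i\ge1}u^{i-1}\big(x+i-\nu(d+x+i)\big)+O(Q)\le\frac{x-\sqrt{2d}}p+O(1).\tag{9}$$
For $x\ge\sqrt{2d}+b$, (8) gives $G(x,d+x)\ge(x-\sqrt{2d})/2-O(1)$. Comparing the entries of (5), we find that every minimizing plan is *admissible*, meaning that:

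- it waits at all ages below $\sqrt{2d}-b$;
- it never waits above $\sqrt{2d}+b$;
- it never forces below $\sqrt{2d}+c\varepsilon d-b$.

For admissible plans, $|g-\sqrt{2d}|$ has a uniform geometric tail, and $\mathbb EI=O(e^{-c\varepsilon d})$.

### 3) A recursion over update cycles

Let $F(y)=\sum_{i\le y}\nu(i)$, interpolated linearly. This function is convex. Iterating (5) gives
$$F(d)+\ell(d)=\max\mathbb E\Big[F(d+g)-\frac{g(g+1)}2-\varepsilon\ell(d+g)I+\sum_{x\le g}u_{a_x}q_{a_x}D(x,d+x)\Big],$$
where the maximum is over admissible plans $(a_x)$.

Suppose that $d=t_k+O(k)$. For $x\le k-O(1)$, waiting is optimal, and (4) gives $D(x,d+x)=kx-x^2/2+O(k)$. So the last sum has mean $Qk^3/3+O(Qk^2)$. By Lemma 2,
$$F(d)+d=\max\mathbb E\Big[F(d+g)-\frac{g(g+1)}2-\varepsilon(d+g)I\Big]+e_k+O(Qk^2),\tag{10}$$
where $e_k=O(Qk^3)$ does not depend on $d$.

Put $\omega=g-k-5/4$ and $\psi(\omega)=[\omega(\omega+1)-\operatorname{Var}\xi]/2$. Define the convex functions
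$$F_k(s)=F(t_k+s)-(k+5/4)s+\mathrm{const}_k.$$
Their slopes are $O(1)$ for $s=O(k)$. Since $t_k-t_{k-1}=k+5/4$, a suitable choice of the constants turns (10) into
$$F_{k-1}(s)=\max\mathbb E\big[F_k(s+\omega)-\psi(\omega)-\varepsilon(t_k+s+\omega)I\big]+O(Qk^2),\tag{11}$$
for $s=O(k)$ with $t_{k-1}+s$ an integer.

The increments of $F(d+g)-g(g+1)/2$ in $g$ are $O(1+|g-k|)$. We may therefore replace $g$ by $k$ and drop $I$ in (10), at a cost of $O(1)$. Taking $d=t_k+s-k$ gives
$$F_k(s)-F_k(s-k)=s+O(1+Qk^3).\tag{12}$$
For $k\le n^{10}$, these estimates extend to $|s|\le k\log k$, with extra powers of $\log k$ in the errors.

We also need the problem with constant $\nu$ and a constant price $\zeta$ for forcing. Letting ages range over the integers, define
$$H(m,\zeta)=\max_{\text{plans}}\mathbb E[m\omega-\psi(\omega)-\zeta I].$$
Without forcing, the corresponding $G$ increases with the age, so a threshold plan is optimal. The value is then
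$$H(m)=\max_{i\in\mathbb Z}\{mi-i(i+1)/2\}\ge0.$$
The comparisons in part 2 show that a maximizer of $H(m,\zeta)$ obeys the admissibility conditions with $k+m$ and $\zeta$ in place of $\sqrt{2d}$ and $\varepsilon d$. The function $H(m,\cdot)$ is convex, with slope $-\mathbb EI\in[-1,0]$. Therefore
$$0\le H(m,\zeta)-H(m)=O(e^{-c\zeta}).\tag{13}$$
Shifting plans by one age shows that this difference is $1$-periodic in $m$.

Let $\Lambda(z)=\max_{m\in\mathbb Z}\{mz-H(m)\}$. This is the linear interpolation of $i(i+1)/2$. It vanishes on $[-1,0]$ and satisfies $\Lambda(z)-\Lambda(z-1)=z$. Hence
$$U_k(s)=F_k(s)-k\Lambda(s/k)$$
is $k$-periodic up to the error in (12), and it equals the convex function $F_k$ on $[-k,0]$. In particular, $U_k(s)\le F_k(0)+O(1+Qk^3)$ for $s=O(k)$.

Put $n_1=\lceil n\log n\rceil$ and $\zeta_j=\varepsilon t_j$. "With high probability" (w.h.p.) will mean that the failure probability is smaller than every fixed power of $1/k$. For $k\ge n_1$ we have $\zeta_k\ge c\log^2k$, so w.h.p. cycle $k$ is not forced.

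**Lemma 3.** *Let $k'=2k$ with $n_1\le k\le cQ^{-1/2}$, or let $(k,k')=(n,n_1)$. Let $|s|\le k$ with $t_k+s$ an integer, and put $E=k^{2/3}+Qk^3$. Sums below run over $k<j\le k'$.*

*(a) If $m$ is a slope of $F_{k'}$ at $0$, then*
$$F_k(s)\ge F_{k'}(0)+ms+\sum H(m,\zeta_j)-O(E).$$

*(b) Run the minimizing plans of (5) successively from $t_k+s$. Let $t_{k'}+s'$ be the position after $k'-k$ cycles, and let $M$ count the forced cycles. For given $|m|\le\log k$ and $|\theta|\le1/10$, w.h.p.*
$$F_k(s)\le F_{k'}(s')-m(s'-s)+\theta M+\sum H(m,\zeta_j+\theta)+O(E).$$
*Moreover, w.h.p. $|s'|/k'=O(1+\log(k'/k))$.*

*Proof.* Write $s_j=s_{j-1}+\omega_j$. Admissibility gives $|\omega_j|\le|s_{j-1}|/j+O(1)+\xi_j$, with independent geometric variables $\xi_j$. Hence w.h.p. $|s_j|/j=O(1+\log(k'/k))$ and $|\omega_j|\le\log^2k$ throughout. We stop the process if these bounds fail. This has a negligible effect, since all values are polynomially bounded and overshoots have geometric tails.

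We may replace the forcing price in (11) by $\zeta_j$. In the first case, w.h.p. nothing is forced. In the second, the total change is at most a power of $\log n$.

For (a), use the maximizers of $H(m,\zeta_j)$ in (11), and bound $F_{k'}$ below by its supporting line at $0$.

For (b), equation (11) shows that
$$F_j(s_j)-\sum_{k<i\le j}[\psi(\omega_i)+\zeta_iI_i]$$
is a martingale up to a total error $O(E)$. By the definition of $H$,
$$\sum_{k<i\le j}\big[m\omega_i-\psi(\omega_i)-(\zeta_i+\theta)I_i-H(m,\zeta_i+\theta)\big]$$
is a supermartingale. After truncation, the increments of both are bounded by a power of $\log k$. Azuma's inequality bounds their martingale parts by $k^{2/3}$ w.h.p. Combining the two bounds proves (b). ∎

### 4) The slope is almost constant at cycle $n_1$

**Lemma 4.** *There are an absolute constant $\delta>0$ and a number $\varphi\in[\delta,1-\delta]$ such that $F_{n_1}$ has slope $\varphi+O(n^{-3})$ on $|s|\le\delta n_1/4$.*

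*Proof.* Define the depth $\mathcal D_k=F_k(0)-\min_{[-k,0]}F_k$. Let $s^*$ minimize $F_{2k}$ on $[-2k,0]$. Apply Lemma 3(b) at $s^*/2$, where rounding costs $O(1)$, with $\theta=0$ and all integers $|m|\le\log k$. For some $z=O(k)$, convexity gives
$$\begin{aligned}F_k(s^*/2)&\le F_{2k}(s^*/2+z)-k\Lambda(z/k)+O(E)\\&\le\tfrac12F_{2k}(s^*)+\tfrac12U_{2k}(2z)+O(E)\\&\le\tfrac12F_{2k}(s^*)+\tfrac12F_{2k}(0)+O(E).\end{aligned}$$
Lemma 3(a) gives $F_k(0)\ge F_{2k}(0)-O(E)$. Consequently,
$$\frac{\mathcal D_k}k\ge\frac{\mathcal D_{2k}}{2k}-O(k^{-1/3}+Qk^2).\tag{14}$$

Fix $k\in[n_1,n^{10}]$ and double it until it reaches $K\in[\eta Q^{-1/2},2\eta Q^{-1/2})$, where $\eta$ is a small constant. The second differences of $F_K$ on $[-K,0]$ are at least $\sqrt Q$, by Lemma 2. With (12), this gives $\mathcal D_K\ge\sqrt QK^2/8-O(1+QK^3)$. Summing (14), we obtain
$$\mathcal D_k/k\ge\eta/8-O(\eta^2)-O(n^{-1/3})\ge4\delta$$
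for suitable absolute constants $\eta$ and $\delta$.

By (12), the slopes of $F_k$ to the left of $0$ are at most $1+o(1)$. So $F_k\ge F_k(0)-2\delta k$ on $[-\delta k,0]$, and the depth bound forces the slope at $-\delta k$ to exceed $\delta$. The same reasoning applies to $F_k(s)-s=F_k(s-k)+O(1)$ on $[0,k]$. Thus
$$\delta\le F_k'(s)\le1-\delta\qquad(|s|\le\delta k,\ n_1\le k\le n^{10}).\tag{15}$$

Now start cycle $k$ at $d=t_{k-1}+s$, with $|s|\le\delta k/2$. For $x=k+O(1)$, the series in (9) equals $(x-k+1-z)/p+o(1)$ for some $z\in[\delta,1-\delta]$. It is negative for $x<k$, so the minimizing plan waits at those ages. It is positive for $x\ge k$. The plan tries from age $k+O(1)$ through age $k+c\log^2k$. Backward induction in (5) therefore shows that $G$ equals the series up to $o(1)$, and that the plan tries, at all ages down to $k$. Hence (11) becomes
$$F_{k-1}(s)=\mathbb EF_k(s+\xi-5/4)+O(k^{-5}).$$

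The unit increments of $F_k$ satisfy the same recursion. Iterate it from $n_1$ to $n^{10}$, starting at $|s|\le\delta n_1/4$. The centered random walk stays within $|s|\le\delta k/2$ w.h.p. Its final law is a shifted negative binomial law, which is unimodal with atoms of size $O(n^{-5})$. Changing the starting point thus changes this law by $O(n_1n^{-5})$ in total variation. The lemma follows, with $\varphi$ a slope of $F_{n_1}$ at $0$. ∎

### 5) The slope is almost constant at cycle $n$

**Lemma 5.** *There is $\varphi'=\varphi+o(1)$ such that $\nu(y)=n+5/4+\varphi'+O(n^{-7/6})$ for $|y-t_n|\le\delta n/3$.*

*Proof.* Let $|s|\le\delta n/2$ and $S(\theta)=\sum_{n<j\le n_1}H(\varphi,\zeta_j+\theta)$. Lemma 3(a) gives
$$F_n(s)\ge F_{n_1}(0)+\varphi s+S(0)-O(n^{2/3}).\tag{16}$$

We first locate the endpoint $s'$. The errors in (13) sum to $O(n)$. Taking the best integer $m$ in Lemma 3(b) therefore gives $F_n(s)\le U_{n_1}(s')+O(n)$ w.h.p. By (12), (15) and convexity, $U_{n_1}\le F_{n_1}(0)-c\delta^2n_1$ at distance at least $\delta n_1/5$ from $n_1\mathbb Z$. Since $n_1/n\to\infty$, (16) implies that w.h.p. $|s'-in_1|<\delta n_1/5$ for some integer $i$.

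In that interval, Lemma 4 and (12) give
$$F_{n_1}(s')=F_{n_1}(0)+(\varphi+i)s'-n_1H(\varphi+i)+O(n^{2/3}).$$
Use Lemma 3(b) with $m=\varphi+i$, the periodicity of the difference in (13), and $H(\varphi)=0$. Comparison with (16) yields
$$nH(\varphi+i)\le is+O(n^{2/3}).$$
But $H(\varphi+i)=\varphi i+i(i-1)/2\ge\delta|i|$. Thus $i=0$ w.h.p.

Next we locate $M$. Take $m=\varphi$ and $\theta=\pm n^{-1/6}$ in Lemma 3(b). With (16), this gives $S(0)\le\theta M+S(\theta)+O(n^{2/3})$. Hence w.h.p. $M$ lies in an interval that is independent of $s$ and has length
$$\frac{S(\theta)-2S(0)+S(-\theta)+O(n^{2/3})}{|\theta|}=O(n^{5/6}).$$
Indeed, the slope of $H(\varphi,\cdot)$ has total variation at most $1$, and the $\zeta_j$ are at least $c/n$ apart. So the second difference is $O(n\theta^2)$.

Finally, run the plans used from $s$ from the points $s\pm1$ instead. The endpoint moves by $\pm1$, and each forcing price changes by $\pm\varepsilon$. By (11) and Lemma 4,
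$$F_n(s\pm1)-F_n(s)\ge\pm(\varphi-\varepsilon\mathbb E_sM)-O(n^{-3}).$$
Applied at $s$ and $s+1$, these inequalities bound the increment of $F_n$ on both sides. Since $\varepsilon=O(n^{-2})$ and $M\le n_1$, the lemma follows. ∎

### 6) Reversal of the optimal action

By (5) and Lemma 5, for $|y-t_n|\le\delta n/4$,
$$G(n,y)=\Gamma(\varepsilon y)+O(n^{-7/6}),\qquad\Gamma(\zeta)=\min\mathbb E\Big[\sum_{i=1}^{g-n}\big(i-\tfrac54-\varphi'\big)+\zeta I\Big].$$
The minimum is over plans starting at age $n+1$. The concave, $1$-Lipschitz function $\Gamma$ has three properties.

- Forcing at once gives $\Gamma(1/8)\le-1/8$.
- Without forcing, it is best to try at every age. As in (13), $\Gamma(\zeta)=(1-\varphi')/p-O(e^{-c\zeta})$. We fix $A$, depending only on $\delta$, so that $\Gamma(A)\ge\delta$.
- For $\zeta\le2A$, a minimizing plan forces within a bounded number of steps, since the running cost grows. It reaches that step with probability bounded below. So the slope of $\Gamma$ on $[0,2A]$ is at least some $c>0$.

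Put $y_0=\lfloor t_n\rfloor$, $y_\pm=y_0\pm\lfloor\delta n/5\rfloor$ and
$$\Xi(y)=W_L(n,y)-W_{L-1}(n,y)=pG(n,y)+O(Qn^2).$$
Then $\Xi(y_0)<0$ when $\varepsilon t_n=1/8$, and $\Xi(y_0)>0$ when $\varepsilon t_n=A$.

Suppose that $\Xi(y_0)=0$. Since $\varepsilon|y_\pm-y_0|$ has order $1/n$, we get $\Xi(y_-)<0<\Xi(y_+)$ and $G(n,y_\pm)=O(1/n)$. The entry for forcing in (5) is at least $1/9$. Thus the unique minimizing actions are $L$ at $(n,y_-)$ and $L-1$ at $(n,y_+)$.

We record one more strict inequality. For $d=y_\pm-n$, (8) gives $G(d,d)\ge d/2$. Hence $W_0(d,d)<W_L(d,d)$.

### 7) Return to finite $L$

Fix $n$. By (3), any regular $h$ is at most the expected cost of repeating action $L-1$ until both clients succeed together. This is $O(x+y)$, uniformly in $\varepsilon$ and large $L$. So every sequence of regular solutions with $L\to\infty$ has a subsequence converging to a regular solution of the limiting model. For large $L$, it follows that $\Xi(y_0)$ has the signs found in part 6 at the two extreme values of $\varepsilon$, for every regular solution.

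Fix such an $L$. By Appendix A, the same signs hold with $h_\alpha$ in place of $h$ when $\alpha$ is near $1$. The discounted value is continuous in $\varepsilon$, being a uniform limit of finite-horizon values. Hence some $\varepsilon$ makes the discounted $\Xi(y_0)$ vanish. Taking a subsequential limit as $\alpha\uparrow1$ gives a parameter $\varepsilon_L$ and a regular solution with $\Xi(y_0)=0$.

Now let $L\to\infty$ along a convergent subsequence. The finitely many strict inequalities of part 6 hold in the limit, and therefore hold for some finite $L$. Fix these parameters.

It remains to show that no optimal policy can ignore the two states. Let $\pi$ be stationary, deterministic and optimal from some initial state. Its averaged state distributions are tight, and a limit point is an invariant distribution with mean cost at most $J$. Integrating (3) against this distribution shows that $\pi$ attains the minimum throughout its support. The support is closed under transitions and contains a state with $y=1$.

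Let $d=y_\pm-n$. From that state, $d-1$ double failures lead to a state $(x,d)$ with $x\ge d$. By (2) and $P>Q$, the difference $W_L-W_0$ increases in $x$, so $\pi(x,d)\ne L$. Client 1 alone can therefore succeed, which leads to $(1,d+1)$. Another $n-1$ double failures lead to $(n,y_\pm)$. All these transitions have positive probability, so both states lie in the support. Hence $\pi(n,y_-)=L$ and $\pi(n,y_+)=L-1$. ∎

## References

[1] Q. Wang, H. Chen, C. Zhao, Y. Li, P. Popovski and B. Vucetic, "Optimizing information freshness via multiuser scheduling with adaptive NOMA/OMA," arXiv:2007.04072, 2020; *IEEE Trans. Wireless Commun.*, vol. 21, no. 3, pp. 1766–1778, 2022. Our references are to the arXiv version.

[2] Q. Wang, H. Chen, Y. Li and B. Vucetic, "Minimizing age of information via hybrid NOMA/OMA," *Proc. IEEE ISIT*, 2020, arXiv:2001.04042.

[3] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

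[4] J. Chen, W. Liu, D. E. Quevedo, S. R. Khosravirad, Y. Li and B. Vucetic, "Structure-enhanced DRL for optimal transmission scheduling," arXiv:2212.12704.

[5] M. Pezzutto, L. Schenato and S. Dey, "Transmission power allocation for remote estimation with multi-packet reception capabilities," arXiv:2101.12493.

[6] M. Zanni, M. Assaad and T. Soleymani, "Age of information optimization for status updates in integrated sensing and communication systems," arXiv:2605.24714.

[7] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, no. 4, 1989.

[8] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, no. 5, 1973.

[9] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, no. 1, 1994.

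[10] H. M. Wagner and T. M. Whitin, "Dynamic version of the economic lot size model," *Management Sci.*, vol. 5, no. 1, 1958.

[11] L. C. Evans, *Partial Differential Equations*, Sec. 3.3. American Mathematical Society, 1998.
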